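# Eigenvalue regions and stability of $B_\pi^R$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** For each parameter vector $\pi\ge0$, the eigenvalues of the $B_\pi^R$-matrices are shown to fill an open sector, and an exact variational formula for its angle is obtained. The positive stability of the whole class is characterized by one linear matrix inequality. As a consequence, every $B$-matrix of order at most 7 is $D$-stable, whereas unstable $B$-matrices exist in every order $n\ge8$. For $B$-matrices, the angle of the eigenvalue-free wedge around the negative real axis is determined asymptotically. It has order $1/\ln n$, in contrast to the order $1/n$ of Kellogg's wedge for $P$-matrices.

**Keywords** Eigenvalue localization, $D$-stability, $P$-matrices, $B$-matrices, $B_\pi^R$-matrices

**Mathematics Subject Classification (2020)** 15A18 · 15A42 · 15B48 · 90C33

## 1 Introduction

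This paper determines which complex numbers are eigenvalues of a $B_\pi^R$-matrix with a prescribed vector $\pi\ge0$, and for which of these vectors all such matrices are stable. The class was defined by Neumann et al. in [11], and the uniform vector $\pi$ gives the $B$-matrices of [13]. Error bounds for the associated linear complementarity problems (LCPs, see [5]) can be found in [7, 8, 12]. Since the letter $\pi$ denotes a vector, **the number $3.14159\ldots$ will be written $\Pi$**.

Orera and Peña [12] showed that the role of $\pi$ is delicate. The determinant of a $B_\pi^R$-matrix is positive for every $\pi$, but its principal minors can be negative if $\pi$ has a negative component. For $\pi>0$, their bounds for the inverse and for the LCP are proportional to $K:=\max_i\{1/\pi_i-1\}$. This suggests asking what $\pi$ says about the spectrum. We shall see that the same constant $K$ controls the eigenvalues, but through its logarithm.

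The following results are the closest that we know. Kellogg [10] proved that the eigenvalues of a $P$-matrix of order $n$ satisfy $|\arg\lambda|<\Pi-\Pi/n$. In [13], $B$-matrices were used to localize real eigenvalues by means of the rows of a matrix, and real parts of eigenvalues by means of both its rows and its columns. For $\pi\ge0$, a $B_\pi^R$-matrix is a nonnegative rank one perturbation of an $M$-matrix. Sufficient conditions for the stability of such perturbations, as well as unstable examples, were given by Bierkens and Ran [4]; see also [1]. Exact criteria for diagonal stability are known for a single cycle [2] and for certain rank one perturbations of a diagonal matrix [14]. We have not found in the literature an improvement of Kellogg's bound for the class of $B$-matrices, or the first order at which they can be unstable.

Section 2 collects basic facts and shows that every nonzero number is an eigenvalue of some $B_\pi^R$-matrix if $\pi$ has sum 1 and a negative component. Vectors with a negative component and sum less than 1 are not treated. Section 3 gives the exact eigenvalue region for every $\pi\ge0$ (Theorem 3). Its proof adapts the polygon method of Dmitriev and Dynkin [6] and Karpelevich [9] to an unbounded polygon with a condition on a weighted mean. Section 4 characterizes the stability of the class (Theorem 4) and proves that the last order at which all $B$-matrices are stable is 7 (Theorem 5). Section 5 contains explicit bounds, the asymptotic angle for $B$-matrices and a numerical comparison.

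We end this introduction with some terminology. All matrices are real and of order $n\ge2$. A *$P$-matrix* has positive principal minors, and a *$Z$-matrix* has no positive entry outside the diagonal. A matrix $M$ is *positive stable* if its eigenvalues have positive real parts. It is *$D$-stable* if $DM$ is positive stable for every positive diagonal matrix $D$, and *diagonally stable* if $PM+M^TP$ is positive definite for some positive diagonal matrix $P$. Inequalities between vectors are componentwise. We write $\mathbf 1:=(1,\ldots,1)^T$, $\mathbf e_k$ for the $k$th unit vector and $\mathrm i$ for the imaginary unit.

## 2 Basic spectral facts on $B_\pi^R$-matrices

The following definition comes from [11].

**Definition 1** Let $\pi=(\pi_1,\ldots,\pi_n)^T$ satisfy

$$0<\sum_{j=1}^n\pi_j\le1. \tag{1}$$

A matrix $M=(m_{ij})_{1\le i,j\le n}$ with row sums $R:=M\mathbf 1$ is a *$B_\pi^R$-matrix* if $R>0$ and $m_{ij}<\pi_jR_i$ for all $j\ne i$. For $\pi=\mathbf 1/n$, it is called a *$B$-matrix*.

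We denote by $\mathcal B_\pi$ the set of these matrices, with $\pi$ fixed and $R$ arbitrary, and by $\Sigma_\pi$ the set of all their eigenvalues. Let $\delta:=1-\sum_j\pi_j$. Putting $l_{ij}:=\pi_jR_i-m_{ij}$, we see that $M\in\mathcal B_\pi$ if and only if it acts by

$$(Mx)_i=R_i(\pi^Tx+\delta x_i)+\sum_{j\ne i}l_{ij}(x_i-x_j),\qquad R_i>0,\quad l_{ij}>0. \tag{2}$$

So $\mathcal B_\pi$ is an open convex cone, invariant under left multiplication by positive diagonal matrices. Its closure $\overline{\mathcal B}_\pi$ is obtained by allowing $R_i\ge0$ and $l_{ij}\ge0$. If $\pi\ge0$, then $I\in\overline{\mathcal B}_\pi$, and so $M+tI\in\mathcal B_\pi$ whenever $M\in\mathcal B_\pi$ and $t\ge0$.

We shall need two known results. The first one gathers Theorems 1 and 2 of [12], the former being a corrected statement of Theorem 3.4 of [11].

**Theorem 1** *Every $M\in\mathcal B_\pi$ has positive determinant. If $\pi\ge0$, then $M$ is a $P$-matrix.*

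The second one is the bound of [6] for stochastic matrices, in an equivalent form.

**Theorem 2** *Every nonzero eigenvalue $\lambda$ of a $Z$-matrix of order $n$ with zero row sums satisfies $|\arg\lambda|\le\Pi/2-\Pi/n$.*

When $\pi$ has sum 1 and a negative component, nonsingularity is the only restriction on an individual eigenvalue.

**Proposition 1** *If $\sum_j\pi_j=1$ and some $\pi_j$ is negative, then $\Sigma_\pi=\mathbb C\setminus\{0\}$.*

*Proof* By Theorem 1, $0\notin\Sigma_\pi$. We may assume that $\pi_1<0$. For $\varepsilon,d_1,d_2>0$, let
$$M:=\mathbf 1\pi^T+\varepsilon(nI-\mathbf 1\mathbf 1^T),\qquad D:=\operatorname{diag}(d_1,d_2,\ldots,d_2).$$
Then $DM\in\mathcal B_\pi$. Both factors leave invariant the plane with basis $\mathbf e_1$, $\mathbf 1-\mathbf e_1$. In this basis, the restriction of $M$ has determinant $n\varepsilon$ and diagonal entries $\pi_1+(n-1)\varepsilon$ and $1-\pi_1+\varepsilon$. These entries have opposite signs if $\varepsilon$ is small. Hence, given $\lambda\ne0$, we can choose $d_1,d_2$ so that the restriction of $DM$ has determinant $|\lambda|^2$ and trace $2\operatorname{Re}\lambda$. □

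From now on, $\pi$ is nonnegative and satisfies (1). A permutation similarity allows us to assume that it is *ordered*, that is, $0\le\pi_1\le\cdots\le\pi_n$. We associate with it the vector

$$w:=\pi+\delta\mathbf e_1,$$

whose components have sum 1, and the matrix

$$H_\pi:=\begin{pmatrix}w_1&w_2&\cdots&w_{n-1}&w_n\\-1&1&&&\\&-1&1&&\\&&\ddots&\ddots&\\&&&-1&1\end{pmatrix}\in\overline{\mathcal B}_\pi .$$

The next lemma passes from the closure of the class to the class itself.

**Lemma 1** *Let $\pi\ge0$. Then $\Sigma_\pi\cap\mathbb R=(0,\infty)$. If a matrix of $\overline{\mathcal B}_\pi$ has a nonzero eigenvalue with argument $\theta'\in(0,\Pi)$, then $\Sigma_\pi$ contains every $\lambda\ne0$ with $|\arg\lambda|<\theta'$.*

*Proof* Taking $R=t\mathbf 1$ in (2) gives the eigenvalue $t>0$. There are no other real eigenvalues, because $M+tI$ is nonsingular for $M\in\mathcal B_\pi$ and $t\ge0$.

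Let $0<\theta<\theta'$. By continuity, some $M\in\mathcal B_\pi$ has an eigenvalue with argument in $(\theta,\Pi)$. Every nonzero number with argument $\theta$ is then an eigenvalue of $s(M+tI)$ for suitable $s,t>0$, and so is its conjugate. □

We also record a form of summation by parts.

**Lemma 2** *Let $g_1,\ldots,g_n$ be real numbers such that no negative term comes after a positive one. Let $T_k:=g_k+\cdots+g_n$ and suppose that $T_1\ge0$. If $0<c_1\le\cdots\le c_n$, then*

$$\sum_{k=1}^nc_kg_k=c_1T_1+\sum_{k=2}^n(c_k-c_{k-1})T_k,$$

*and all terms on the right are nonnegative.*

*Proof* The identity is immediate. For each $k$, either $g_1,\ldots,g_{k-1}\le0$, so that $T_k\ge T_1$, or $g_k,\ldots,g_n\ge0$. In both cases $T_k\ge0$. □

## 3 The eigenvalue region of $B_\pi^R$-matrices

For $0<\theta<\Pi$ and $0\le\alpha<\Pi-\theta$, let

$$\rho_\theta(\alpha):=\frac{\sin(\theta+\alpha)}{\sin\theta}=\cos\alpha+\cot\theta\,\sin\alpha .$$

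This number is positive, and it is strictly decreasing in $\theta$ when $\alpha>0$. A direct computation gives

$$\frac1{1-te^{\mathrm i\theta}}=\rho_\theta(\alpha)e^{\mathrm i\alpha},\qquad t=\frac{\sin\alpha}{\sin(\theta+\alpha)}, \tag{3}$$

and $\alpha\mapsto t$ is an increasing bijection from $[0,\Pi-\theta)$ onto $[0,\infty)$.

**Definition 2** Let $0<\theta<\Pi$. Choose $\alpha_2,\ldots,\alpha_n\in[0,\Pi-\theta)$ with sum at most $\Pi$, and put $A_1:=0$ and $A_k:=\alpha_2+\cdots+\alpha_k$. The *$\theta$-chain* with these angles is the vector $u\in\mathbb C^n$ given by

$$u_1:=1,\qquad u_k:=\rho_\theta(\alpha_k)e^{\mathrm i\alpha_k}u_{k-1},\quad k=2,\ldots,n.$$

We say that $\theta$ is *admissible* for $\pi$ if some $\theta$-chain satisfies

$$F_\pi(\theta,u):=\operatorname{Im}(e^{-\mathrm i\theta}w^Tu)=\sum_{k=1}^nw_k|u_k|\sin(A_k-\theta)>0. \tag{4}$$

Finally, $\theta(\pi)$ is the supremum of the set formed by $\Pi/2-\Pi/n$ and the admissible angles. For $\pi=\mathbf 1/n$, it is denoted by $\theta_n$.

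The set of admissible angles is open, as we see by keeping the $\alpha_k$ fixed. It contains all small positive angles: take $\alpha_2=\Pi/4$ and the other $\alpha_k$ equal to zero. In particular, $\theta(\pi)>0$.

Let us first realize the admissible angles.

**Proposition 2** *Let $\pi\ge0$ be ordered. If $\theta$ is admissible for $\pi$, then $e^{\mathrm i\theta}$ is an eigenvalue of $DH_\pi$ for some positive diagonal matrix $D$.*

*Proof* After a small perturbation, we can assume that (4) holds with all $\alpha_k>0$ and $A_n<\Pi$. Multiply all the $\alpha_k$ by $\tau\in[0,1]$. For $\tau=0$ we have $F_\pi=-\sin\theta<0$, and so some $\tau\in(0,1)$ gives a chain $u$ with $F_\pi(\theta,u)=0$.

Since $w_n>0$, we have $\operatorname{Im}(w^Tu)>0$. Therefore $w^Tu=t_1e^{\mathrm i\theta}u_1$ with $t_1>0$. By (3), $u_k-u_{k-1}=t_ke^{\mathrm i\theta}u_k$ with $t_k>0$ for $k\ge2$. Now take $D:=\operatorname{diag}(1/t_1,\ldots,1/t_n)$. □

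The converse is the main step. We prove it in a form that also compares different vectors. For ordered nonnegative vectors satisfying (1), write $\pi\preceq\pi'$ if

$$\sum_{j=k}^n\pi_j\le\sum_{j=k}^n\pi'_j,\qquad k=2,\ldots,n.$$

**Proposition 3** *Let $\pi\ge0$ be ordered and let $M\in\mathcal B_\pi$ have an eigenvalue with argument $\theta\in(0,\Pi)$. Suppose that $\delta=0$ or $\theta\ge\Pi/2-\Pi/n$. Then $\theta$ is admissible for every $\pi'\succeq\pi$, and in particular for $\pi$.*

*Proof* After scaling $M$, we have $M\xi=\lambda\xi$ with $\lambda=e^{\mathrm i\theta}$ and $\xi\neq0$. Since $\lambda$ is not real, $\xi$ is not a multiple of a real vector. Let $G\subset\mathbb C$ be the convex hull of $\xi_1,\ldots,\xi_n$.

*Step 1: normalization.* We claim that, after multiplying $\xi$ by a number of modulus 1, there exist a real number $b\ge0$ in $G$ and numbers $l'_{ij}>0$ such that

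$$\lambda\xi_i=R_ib+\sum_{j\ne i}l'_{ij}(\xi_i-\xi_j),\qquad i=1,\ldots,n, \tag{5}$$

$$\delta\min_j\operatorname{Im}\xi_j+\sum_{j=1}^n\pi_j\operatorname{Im}\xi_j=0. \tag{6}$$

If $\delta=0$, it suffices to rotate $\xi$ so that $b:=\pi^T\xi\ge0$ and to use (2). If $\delta>0$, put $\xi_0:=-\pi^T\xi/\delta$, so that $\pi^T\xi+\delta\xi_i=\delta(\xi_i-\xi_0)$.

Suppose that $\xi_0\in G$. Then $\xi_i-\xi_0$ is a nonnegative combination of the $\xi_i-\xi_j$ with $j\ge1$. So (2) gives $L\xi=\lambda\xi$ for a matrix $L$ with zero row sums and negative off-diagonal entries. For small $\varepsilon>0$, the matrix $L-\varepsilon(nI-\mathbf 1\mathbf 1^T)$ is still a $Z$-matrix with zero row sums. It acts on $\mathbb C^n/\mathbb C\mathbf 1$ as $L-n\varepsilon I$, and so it has the eigenvalue $\lambda-n\varepsilon$. The argument of this number exceeds $\theta\ge\Pi/2-\Pi/n$, which contradicts Theorem 2.

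Hence $\xi_0\notin G$. A tangent from $\xi_0$ to $G$ provides an index $r\ge1$ such that $\operatorname{Im}\big((\xi_j-\xi_0)/(\xi_r-\xi_0)\big)\ge0$ for all $j$. Rotate $\xi$ so that

$$b:=\delta(\xi_r-\xi_0)=(\pi+\delta\mathbf e_r)^T\xi$$

is positive. Then $b\in G$ and $\operatorname{Im}\xi_r=\min_j\operatorname{Im}\xi_j$, which gives (6). Formula (5) follows from (2), because $\pi^T\xi+\delta\xi_i=b+\delta(\xi_i-\xi_r)$. The claim is proved.

For each $i$, the numbers $b$ and $\xi_i-\xi_j$ ($j\ne i$) span $\mathbb C$ over $\mathbb R$. Otherwise they would lie on a line through 0. Since $b\in G$, all the $\xi_j$ would lie on that line, and $\xi$ would be a multiple of a real vector.

*Step 2: an unbounded polygon.* Let $Q:=G+(-\infty,0]$. This convex set contains 0. By (6), the $\operatorname{Im}\xi_j$ are not all equal, since $\xi$ is not real. So the boundary of $Q$, traversed counterclockwise, consists of a horizontal half-line, a polygonal line with vertices $v_1,\ldots,v_m$ ($2\le m\le n$), and another horizontal half-line.

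The $v_k$ are among the $\xi_j$, and their imaginary parts increase strictly from $\min_j\operatorname{Im}\xi_j$ to $\max_j\operatorname{Im}\xi_j$. The directions of the sides are

$$0=\beta_1<\beta_2<\cdots<\beta_m<\beta_{m+1}=\Pi,$$

where $\beta_k=\arg(v_k-v_{k-1})$ for $2\le k\le m$.

The convex cone $C_k$ generated by $v_k-Q$ consists of 0 and the numbers with argument in $[\beta_{k+1}-\Pi,\beta_k]$, an interval of length less than $\Pi$. It contains $v_k$, $b$ and all the $v_k-\xi_j$. By (5), $\lambda v_k$ is a combination with positive coefficients of elements of $C_k$ that span the plane. Thus $\lambda v_k$ is interior to $C_k$. Consequently $v_k\ne0$, and it has an argument $a_k$ such that

$$\beta_{k+1}-\Pi\le a_k<\beta_k-\theta. \tag{7}$$

In particular,

$$a_1<-\theta,\qquad 0\le a_m<\Pi-\theta. \tag{8}$$

Let $2\le k\le m$ and let $z\ne v_k$ lie on the segment $[v_{k-1},v_k]$. Then $z=v_k(1-te^{\mathrm i\vartheta})$ with $t>0$, where $\vartheta:=\beta_k-a_k$ belongs to $(\theta,\Pi)$ by (7). Applying (3) with $\vartheta$, we obtain

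$$v_k=\rho e^{\mathrm i\alpha}z,\qquad 0<\alpha<\Pi-\theta,\qquad 0<\rho=\rho_\vartheta(\alpha)<\rho_\theta(\alpha). \tag{9}$$

For $z=v_{k-1}$ we have $\alpha=a_k-a_{k-1}$, because both $a_{k-1}$ and $a_k$ lie in $[\beta_k-\Pi,\beta_k]$. Thus the argument increases continuously from $a_1$ to $a_m$ along the polygonal line.

By (8), there is $s\in\{2,\ldots,m\}$ with $a_{s-1}\le-\theta<a_s$. Let $\eta_1$ be the point of $[v_{s-1},v_s)$ with argument $-\theta$, and complete it to a list of $n$ points

$$(\eta_1,\ldots,\eta_n):=(\eta_1,v_s,v_{s+1},\ldots,v_m,v_m,\ldots,v_m).$$

The imaginary parts of this list are nondecreasing. Let $p\ge2$ be the first index with $\eta_p=v_m$.

*Step 3: comparison with a chain.* Let $y_1\le\cdots\le y_n$ be the numbers $\operatorname{Im}\xi_j$ in increasing order. Up to order, the list $\eta$ arises from the list $\xi$ by replacing one copy of $v_1$ by $\eta_1$, keeping one copy of each of $v_s,\ldots,v_m$, and replacing every other entry by $v_m$. No imaginary part decreases, and so $\operatorname{Im}\eta_k\ge y_k$ for all $k$.

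Let $w'$ be the vector associated with $\pi'$. Both $w$ and $w'$ have sum 1, and the tail sums of $w'$ are at least those of $w$. Summation by parts, the rearrangement inequality and (6) give

$$\sum_kw'_k\operatorname{Im}\eta_k\ \ge\ \sum_kw_k\operatorname{Im}\eta_k\ \ge\ \delta y_1+\sum_k\pi_ky_k\ \ge\ 0. \tag{10}$$

By (8) and (9), the angles $\alpha_k:=\arg(\eta_k/\eta_{k-1})$ lie in $[0,\Pi-\theta)$ and have sum $a_m+\theta<\Pi$. Let $u$ be the corresponding $\theta$-chain. Again by (9),

$$e^{-\mathrm i\theta}u_k=c_k\eta_k,\qquad 0<c_1\le\cdots\le c_n,\qquad c_{p-1}<c_p.$$

By (10), Lemma 2 applies to $g_k:=w'_k\operatorname{Im}\eta_k$. It yields

$$F_{\pi'}(\theta,u)\ge(c_p-c_{p-1})\,w'_n\operatorname{Im}v_m\ge0.$$

If $a_m>0$, the middle expression is positive and we are done. If $a_m=0$, then $A_n=\theta$. A slight increase of $\alpha_n$ changes only the last term of the sum in (4), from zero to a positive number. So $\theta$ is admissible for $\pi'$ in this case too. □

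We can now describe the eigenvalue region.

**Theorem 3** *Let $\pi\ge0$ be an ordered vector satisfying (1). Then*

$$\Sigma_\pi=\{\lambda\in\mathbb C\setminus\{0\}:\ |\arg\lambda|<\theta(\pi)\}.$$

*Moreover, $\pi\preceq\pi'$ implies $\theta(\pi)\le\theta(\pi')$.*

*Proof* Real eigenvalues are covered by Lemma 1. By Proposition 3, the argument of an eigenvalue in the upper half-plane is either less than $\Pi/2-\Pi/n$ or admissible. In both cases it is less than $\theta(\pi)$, since the admissible angles form an open set.

For the opposite inclusion, apply Lemma 1 to the matrices $DH_\pi$ of Proposition 2. If $n\ge3$, apply it also to $I-C\in\overline{\mathcal B}_\pi$, where $C$ is the permutation matrix of an $n$-cycle. Its eigenvalue $1-e^{-2\Pi\mathrm i/n}$ has argument $\Pi/2-\Pi/n$.

Finally, every $\theta$ with $\Pi/2-\Pi/n<\theta<\theta(\pi)$ is the argument of a point of $\Sigma_\pi$, and so it is admissible for $\pi'$ by Proposition 3. □

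The vectors $\pi$ constructed in Proposition 1 of [12] have sum 1. Every ordered vector with sum 1 satisfies $\mathbf 1/n\preceq\pi$, and so Propositions 2 and 3 and Theorem 3 have the following consequence.

**Corollary 1** *Let $\pi\ge0$ be ordered with $\sum_j\pi_j=1$. Then every nonreal eigenvalue of a $B_\pi^R$-matrix is an eigenvalue of $DH_\pi$ for some positive diagonal matrix $D$. Moreover, $\theta(\pi)\ge\theta_n$.*

*Example 1* For $n=2$ we have $F_\pi(\theta,u)=(\pi_2\sin^2\alpha_2-\sin^2\theta)/\sin\theta$, and so $\theta(\pi)=\arcsin\sqrt{\pi_2}$. For any $n$ and $\pi=\mathbf e_n$, the angles $\alpha_k=\Pi/n$ show that every $\theta\in(0,\Pi-\Pi/n)$ is admissible. So this extreme class fills the whole sector allowed by Kellogg's bound.

## 4 Stability of $B_\pi^R$-matrices

The stability of the whole class can be decided with the single matrix $H_\pi$. The separation argument below is the one used for diagonal stability in [3]. When $\pi=(0,\ldots,0,\pi_n)^T$, the matrix $H_\pi$ has the cyclic form of the secant criterion, whose connection with diagonal stability is due to Arcak and Sontag [2].

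**Theorem 4** *Let $\pi\ge0$ be an ordered vector satisfying (1). The following conditions are equivalent:*

*i) Every $B_\pi^R$-matrix is positive stable.*

*ii) Every $B_\pi^R$-matrix is $D$-stable.*

*iii) $\operatorname{Re}(w^Tu)\ge0$ for every $(\Pi/2)$-chain $u$.*

*iv) There is a nonzero nonnegative diagonal matrix $P$ such that $PH_\pi+H_\pi^TP$ is positive semidefinite.*

*If they fail, some $B_\pi^R$-matrix has an eigenvalue with negative real part.*

*Proof* Conditions i) and ii) are equivalent because $D\mathcal B_\pi=\mathcal B_\pi$ for positive diagonal $D$. Condition iii) says that $\Pi/2$ is not admissible. If it is admissible, then $\theta(\pi)>\Pi/2$, and Theorem 3 gives an eigenvalue with negative real part. Conversely, if i) fails, then $\mathrm i\in\Sigma_\pi$ by Theorem 3, and $\Pi/2$ is admissible by Proposition 3.

Let us assume iv), with $P=\operatorname{diag}(p_k)$ and $S:=PH_\pi+H_\pi^TP$. If the first positive entry of $P$ were $p_k$ with $k\ge2$, then $S_{k-1,k-1}=0$ and $S_{k-1,k}=-p_k$, which is impossible. Hence $p_1>0$. By (3), a $(\Pi/2)$-chain satisfies $\operatorname{Re}\big(\bar u_k(u_k-u_{k-1})\big)=0$ for $k\ge2$. Therefore

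$$0\le u^*Su=2p_1\operatorname{Re}(w^Tu),$$

and iii) holds.

Now suppose that iv) fails. The matrices $PH_\pi+H_\pi^TP$, with $P$ nonnegative, diagonal and of trace 1, form a compact convex set disjoint from the positive semidefinite cone. By separation, there is a positive semidefinite matrix $X$ with $(H_\pi X)_{kk}<0$ for all $k$. Writing $X$ as the Gram matrix of real vectors $x_1,\ldots,x_n$, we get

$$\sum_kw_k\langle x_1,x_k\rangle<0,\qquad \|x_k\|_2^2<\langle x_k,x_{k-1}\rangle,\quad k=2,\ldots,n. \tag{11}$$

These vectors are nonzero. Let $\psi_k\in[0,\Pi]$ be the angle between $x_k$ and $x_1$, and put $A_k:=\max_{j\le k}\psi_j$ and $\alpha_k:=A_k-A_{k-1}$. Then $0\le\alpha_k\le|\psi_k-\psi_{k-1}|$, which is at most the angle between $x_k$ and $x_{k-1}$. So (11) gives $\alpha_k<\Pi/2$ and $\|x_k\|_2<\|x_{k-1}\|_2\cos\alpha_k$.

The $(\Pi/2)$-chain $u$ with these angles therefore satisfies $|u_k|=c_k\|x_k\|_2$, where the $c_k$ are positive and increasing. The numbers $g_k:=-w_k\|x_k\|_2\cos A_k$ have positive sum, by (11) and $A_k\ge\psi_k$. Since $A_k$ is nondecreasing in $[0,\Pi]$, Lemma 2 applies and gives $-\operatorname{Re}(w^Tu)=\sum_kc_kg_k>0$. Thus iii) fails. □

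For $B$-matrices, this criterion gives an exact threshold.

**Theorem 5** *Every $B$-matrix of order $n\le7$ is $D$-stable. If $n\ge8$, then for every $\pi$ with $\sum_j\pi_j=1$ some $B_\pi^R$-matrix has an eigenvalue with negative real part. In particular, this happens for some $B$-matrix.*

*Proof* Let $\pi=\mathbf 1/n$. For $n\le7$, let $P$ be the leading principal submatrix of order $n$ of $\operatorname{diag}(n,\frac72,7,9,8,6,3)$. Then $PH_\pi+H_\pi^TP$ is a leading principal submatrix of

$$S=\begin{pmatrix}
2&-\frac52&1&1&1&1&1\\
-\frac52&7&-7&0&0&0&0\\
1&-7&14&-9&0&0&0\\
1&0&-9&18&-8&0&0\\
1&0&0&-8&16&-6&0\\
1&0&0&0&-6&12&-3\\
1&0&0&0&0&-3&6
\end{pmatrix}.$$

We apply symmetric Gaussian elimination to $S$ in the order $k=7,6,\ldots,2$. Table 1 gives the pivot $d_k$ and the entry $b_k$ in position $(1,k)$ when the index $k$ is eliminated.

| $k$ | 7 | 6 | 5 | 4 | 3 | 2 |
|---|---|---|---|---|---|---|
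| $d_k$ | $6$ | $21/2$ | $88/7$ | $142/11$ | $1097/142$ | $721/1097$ |
| $b_k$ | $1$ | $3/2$ | $13/7$ | $24/11$ | $179/71$ | $-473/2194$ |
| upper bound for $b_k^2/d_k$ | 0.17 | 0.22 | 0.28 | 0.37 | 0.83 | 0.08 |

**Table 1** Elimination of the matrix $S$.

The last pivot is $2-\sum_kb_k^2/d_k\ge2-1.95>0$. Hence $S$ is positive definite, and condition iv) of Theorem 4 holds.

For $n\ge8$, take the $(\Pi/2)$-chain with $\alpha_2=\Pi/3$, $\alpha_3=\cdots=\alpha_6=\Pi/6$ and $\alpha_k=0$ for $k\ge7$. The real parts of its components are $1,\frac14,0,-\frac3{16}$, followed by $n-4$ copies of $-\frac9{32}$. Their sum is

$$\frac{17}{16}-\frac{9(n-4)}{32}\le-\frac1{16}.$$

So $\Pi/2$ is admissible and $\theta_n>\Pi/2$. The result follows from Theorem 3 and Corollary 1 if $\pi\ge0$, and from Proposition 1 otherwise. □

*Remark 1* The first assertion cannot be strengthened to diagonal stability, even for $n=3$. Let $N$ have rows $(1,1,1)$, $(1,1,1)$ and $(-1,0,1)$. Suppose that $S:=PN+N^TP$ is positive semidefinite, with $P=\operatorname{diag}(p_k)\ge0$. For $x=(1,-2,1)^T$ we have $Nx=0$. Hence $N^TPx=Sx=0$, which gives $p_3=0$. Then $S_{33}=0$ forces $p_1=S_{13}=0$ and $p_2=S_{23}=0$. By compactness, the $B$-matrix $N+\varepsilon I$ is not diagonally stable for small $\varepsilon>0$.

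*Remark 2* Theorem 5 also decides the local behavior of the projection iteration $x\mapsto\max(0,x-\tau(Mx+q))$ for the LCP with a $B$-matrix $M$. Near a strictly complementary solution with support $J$, the iteration is affine, and its nonzero eigenvalues are those of $I-\tau M_{JJ}$. If $D$ is the diagonal indicator matrix of $J$, the eigenvalues of $M_{JJ}$ are among those of the $B$-matrix $I-D+DM$. So for $n\le7$ the iteration converges locally to such a solution for all small $\tau>0$. For $n\ge8$, take a $B$-matrix $M$ with an eigenvalue of negative real part, and $q=-M\mathbf 1$. Then the solution $\mathbf 1$ is an unstable fixed point for every $\tau>0$.

We illustrate these results with two examples.

*Example 2* For $n=3$, put $c=\cos\alpha_2$. A $(\Pi/2)$-chain satisfies

$$\operatorname{Re}(w^Tu)=w_1+\pi_2c^2+\tfrac12\pi_3c\,\big(c+\cos(\alpha_2+2\alpha_3)\big).$$

The minimum is attained for $\alpha_2+2\alpha_3=\Pi$ and $c=\pi_3/(4\pi_2+2\pi_3)$. So, for ordered $\pi\ge0$, all $B_\pi^R$-matrices of order 3 are $D$-stable if and only if

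$$\pi_3^2\le8(1-\pi_2-\pi_3)(2\pi_2+\pi_3).$$

This holds for the two vectors with three components in Table 1 of [12]. After ordering, the other two vectors of that table are $(4,6,7,7)^T/24\preceq(4,4,7,9)^T/24$. For the latter, condition iv) holds with $P=\operatorname{diag}(24,15,25,20)$. Hence all four classes consist of $D$-stable matrices.

*Example 3* Let $N$ be the matrix of order 8 with first row $\mathbf 1^T$ and with $(k+1)$th row $k(\mathbf e_{k+1}-\mathbf e_k)^T$ for $k=1,\ldots,7$. Then $N+\varepsilon I$ is a $B$-matrix for all $\varepsilon>0$, and

$$\det(sI+N)=\frac{s^2(s+1)(s+2)\cdots(s+7)-8!}{s-1}.$$

Numerically, $N$ has the eigenvalues $-0.052\pm1.542\,\mathrm i$, so that $N+0.02I$ is a simple unstable $B$-matrix.

## 5 Eigenvalue bounds for $B_\pi^R$-matrices

We now estimate $\theta(\pi)$ explicitly. The first bound uses the constant $K$ of [12]. The second one shows that the gap $\Pi-\theta(\pi)$ is determined, up to absolute constant factors, by one easily computed number.

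**Theorem 6** *Let $\pi\ge0$ be an ordered vector satisfying (1).*

*i) If $\pi>0$ and $K=\max_i\{1/\pi_i-1\}$, then every eigenvalue $\lambda$ of a $B_\pi^R$-matrix satisfies*

$$\operatorname{Re}\lambda>-\frac{\ln K}{\Pi}\,|\operatorname{Im}\lambda|. \tag{12}$$

*ii) Let $h:=\min\{k+\ln(1/w_k):\ w_k>0\}$. Then*

$$\Pi-\theta(\pi)\ge\arctan\frac{\Pi}{h+1}$$

*and, if $h>4$,*

$$\Pi-\theta(\pi)\le\frac{2\Pi}{h-4}.$$

*Proof* Let $\theta\ge\Pi/2$ be admissible and let $u$ satisfy (4). Put $\varphi:=\Pi-\theta$ and $c:=\cot\varphi\ge0$. Then

$$\sin(\varphi-\alpha)\le e^{-c\alpha}\sin\varphi,\qquad0\le\alpha\le\Pi.$$

For $\alpha<\varphi$ this follows from the concavity of $\ln\sin$, and otherwise the left side is nonpositive. We apply it to $\rho_\theta(\alpha)=\sin(\varphi-\alpha)/\sin\varphi$ and to $\sin(A_j-\theta)=\sin(\varphi-(\Pi-A_j))$, and obtain

$$|u_j|\sin(A_j-\theta)\le|u_k|\,e^{-c(\Pi-A_k)}\sin\varphi,\qquad j>k.$$

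Suppose that $w_k>0$ and $(k+1)\varphi\le\Pi$. For $j\le k$ we have $A_j\le(k-1)\varphi\le\Pi-2\varphi$, and so $\sin(A_j-\theta)=-\sin(A_j+\varphi)\le-\sin\varphi$. Therefore (4) implies $w_k<(1-w_k)e^{-c(\Pi-A_k)}$. Since $c\varphi\le1$, we deduce that

$$\Pi c<k-1+\ln\left(\frac1{w_k}-1\right). \tag{13}$$

To prove i), note that $K\ge1$, so that (12) is clear if $\operatorname{Re}\lambda>0$. Otherwise $\theta:=|\arg\lambda|$ is admissible by Lemma 1 and Proposition 3, and $c=-\operatorname{Re}\lambda/|\operatorname{Im}\lambda|$. Since $2\varphi\le\Pi$ and $w_1\ge\pi_1$, formula (13) with $k=1$ gives (12).

For ii), let $k$ attain the minimum defining $h$. Either (13) applies, or $\Pi c\le\Pi/\varphi<k+1$. In both cases $\Pi c<h+1$, that is, $\Pi-\theta>\arctan(\Pi/(h+1))$. Angles $\theta<\Pi/2$ satisfy this inequality trivially, and the first bound follows.

The second bound is trivial for $4<h<6$. For $h\ge6$, put $\nu:=\lfloor h\rfloor-3\ge3$. Since $w_k\le e^{k-h}$ for all $k$, the $w_k$ with $k\le\nu$ have sum at most $e^{-2}/(e-1)<0.08$. In particular, $n>\nu$.

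Let $\alpha:=\Pi/\nu$ and $\theta:=\Pi-2\alpha$. Take the $\theta$-chain with $\alpha_2=\cdots=\alpha_{\nu+1}=\alpha$ and the other angles zero. Here $\rho:=\rho_\theta(\alpha)=1/(2\cos\alpha)\ge1/2$. The terms of (4) with $k>\nu$ have sum at least

$$0.92\,\rho^\nu\sin2\alpha\ge0.92\,\rho^\nu\sin\alpha .$$

Negative terms can only occur for $k=\nu-1-j$ with $j\ge1$. Their absolute values are

$$w_k\,\rho^{\nu-2-j}\sin j\alpha\le e^{-4-j}\,2^{j+2}\,j\,\rho^\nu\sin\alpha.$$

Since $4e^{-4}\sum_{j\ge1}j(2/e)^j<0.8$, the angle $\theta$ is admissible. Hence $\Pi-\theta(\pi)<2\Pi/\nu<2\Pi/(h-4)$. □

For $B$-matrices we have $K=n-1$. The next result shows that the number $\ln K$ in (12) is then optimal up to an additive constant.

**Theorem 7** *For all sufficiently large $n$,*

$$\ln n-3<-\Pi\cot\theta_n\le\ln(n-1),$$

*and the upper bound holds for all $n\ge2$. Consequently,*

$$\theta_n=\Pi-\frac{\Pi}{\ln n}+O\!\left(\frac1{(\ln n)^2}\right).$$

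*Proof* The upper bound follows from (12) and Theorem 3. For the lower bound, let $n$ be large and $\nu:=\lfloor\sqrt{n/3}\rfloor$. Define $\omega>0$ by

$$\sum_{k=1}^\nu\arctan\frac{\omega}{k+2}=\Pi, \tag{14}$$

and put $\lambda:=-2+\mathrm i\omega$ and $\theta:=\arg\lambda$. Let

$$u_1:=1,\qquad u_{k+1}:=\frac{k}{k-\lambda}\,u_k\quad(1\le k\le\nu),\qquad u_k:=u_{\nu+1}\quad(k>\nu+1).$$

By (3) and (14), $u$ is a $\theta$-chain and $u_{\nu+1}=-r$, where

$$r=\frac2{(\nu+1)(\nu+2)}\prod_{k=1}^\nu\left(1+\frac{\omega^2}{(k+2)^2}\right)^{-1/2}.$$

For $k\le\nu$ we have $(k+1)u_{k+1}-ku_k=(1+\lambda)u_{k+1}$. Adding these identities, we get

$$\sum_{k=1}^nu_k=\frac{\lambda\,(1+(\nu+1)r)}{1+\lambda}-nr,$$

and so

$$\operatorname{Im}\Big(\frac1\lambda\sum_{k=1}^nu_k\Big)=\omega\left(\frac{nr}{4+\omega^2}-\frac{1+(\nu+1)r}{1+\omega^2}\right). \tag{15}$$

As $n\to\infty$, (14) forces $\omega\to0$. Hence $\nu^2r\to2$ and $nr\to6$, and the expression in parentheses in (15) tends to $1/2$. Thus $\theta$ is admissible for $\mathbf 1/n$ when $n$ is large.

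Finally, (14) gives

$$\frac\Pi\omega=\sum_{k=1}^\nu\frac1{k+2}+O(\omega^2)=\ln\nu+\gamma_E-\frac32+o(1),$$

where $\gamma_E$ is Euler's constant. Therefore

$$-\Pi\cot\theta_n>\frac{2\Pi}{\omega}=\ln n-(3+\ln3-2\gamma_E)+o(1),$$

and $3+\ln3-2\gamma_E<2.95$. □

A shift turns these results into a localization of the eigenvalues of an arbitrary real matrix. The number $\mu$ below is the denominator of the bound $\|M^{-1}\|_\infty\le K/\mu$ given for $B_\pi^R$-matrices in Theorem 3 of [12].

**Corollary 2** *Let $M$ be any real matrix with row sums $R_i$, and let $\pi>0$ have sum 1. Put $\gamma_i:=\max_{j\ne i}\{0,m_{ij}/\pi_j\}$ and $\mu:=\min_i\{R_i-\gamma_i\}$. Then every eigenvalue $\lambda$ of $M$ satisfies*

$$\operatorname{Re}\lambda\ge\mu-\frac{\ln K}{\Pi}\,|\operatorname{Im}\lambda|.$$

*Moreover, the inequality*

$$\operatorname{Re}\lambda\ge\min_i\Big\{R_i-n\max_{j\ne i}\{0,m_{ij}\}\Big\} \tag{16}$$

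*holds for all eigenvalues of all real matrices of order $n$ if and only if $n\le7$.*

*Proof* For every $t<\mu$ we have $M-tI\in\mathcal B_\pi$. Apply (12), or Theorem 5 with $\pi=\mathbf 1/n$, and let $t\to\mu$. For $n\ge8$, the unstable $B$-matrices of Theorem 5 violate (16), because its right side is positive for every $B$-matrix. □

For real eigenvalues, (16) follows in every order from the row intervals of [13]. Corollary 2 gives the exact range of orders in which it extends to all eigenvalues without using the columns.

We finish by comparing, in Table 2, the bound (12) for $B$-matrices with Kellogg's bound. The values are rounded upwards.

| $n$ | $10$ | $10^2$ | $10^3$ | $10^6$ |
|---|---|---|---|---|
| Kellogg [10] | 162° | 178.2° | 179.82° | 179.9999° |
| Theorem 6 i) | 125.0° | 145.7° | 155.6° | 167.2° |

**Table 2** Upper bounds for $|\arg\lambda|$ for $B$-matrices of order $n$.

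The new eigenvalue-free wedge is about three times as wide as Kellogg's for $n=10$, and more than a hundred times as wide for $n=10^3$. By Theorem 7, the ratio between its angle and the best possible one tends to 1.

## References

1. Anehila, B., Ran, A. C. M.: A note on a conjecture concerning rank one perturbations of singular M-matrices. arXiv:2007.11453 (2020)
2. Arcak, M., Sontag, E. D.: Diagonal stability of a class of cyclic systems and its connection with the secant criterion. Automatica 42, 1531–1537 (2006)
3. Barker, G. P., Berman, A., Plemmons, R. J.: Positive diagonal solutions to the Lyapunov equations. Linear Multilinear Algebra 5, 249–256 (1978)
4. Bierkens, J., Ran, A.: A singular M-matrix perturbed by a nonnegative rank one matrix has positive principal minors; is it D-stable? Linear Algebra Appl. 457, 191–208 (2014)
5. Cottle, R. W., Pang, J.-S., Stone, R. E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
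6. Dmitriev, N., Dynkin, E.: On characteristic roots of stochastic matrices. Izv. Akad. Nauk SSSR Ser. Mat. 10, 167–184 (1946)
7. Gao, L., Li, C., Li, Y.: Parameterized error bounds for linear complementarity problems of $B_\pi^R$-matrices and their optimal values. Calcolo 56, Art. 31 (2019)
8. García-Esnaola, M., Peña, J. M.: $B_\pi^R$-matrices and error bounds for linear complementarity problems. Calcolo 54, 813–822 (2017)
9. Karpelevich, F. I.: On the characteristic roots of matrices with nonnegative elements. Izv. Akad. Nauk SSSR Ser. Mat. 15, 361–383 (1951)
10. Kellogg, R. B.: On complex eigenvalues of M and P matrices. Numer. Math. 19, 170–175 (1972)
11. Neumann, M., Peña, J. M., Pryporova, O.: Some classes of nonsingular matrices and applications. Linear Algebra Appl. 438, 1936–1945 (2013)
12. Orera, H., Peña, J. M.: Error bounds for linear complementarity problems of $B_\pi^R$-matrices. Comput. Appl. Math. 40 (2021)
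13. Peña, J. M.: A class of P-matrices with applications to the localization of the eigenvalues of a real matrix. SIAM J. Matrix Anal. Appl. 22, 1027–1037 (2001)
14. Simpson-Porco, J. W., Monshizadeh, N.: Diagonal stability of systems with rank-1 interconnections and application to automatic generation control in power systems. arXiv:2105.09912 (2021)
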